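# Scheduling Stochastic Real-Time Jobs of Independent Users: Limits of the √M Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a master that schedules the stochastic real-time jobs of $N$ applications in $M$ unreliable workers. Hsu, Huang, and Shieh gave a greedy algorithm that approximates the maximum feasibility region within a factor of $\sqrt M$, for every $N$. We study how far this ratio can be improved when the applications belong to *independent users*: different users generate jobs independently, and any two jobs of one user interfere. First, every algorithm that sorts jobs by a locally computed index and packs them greedily has worst-case ratio $\Omega(\sqrt{M/\log M})$. Second, an algorithm with polynomial time per frame and polynomial memory achieves ratio $O(M^{2/5})$ for every $N$, although its warm-up can be exponentially long. Third, no algorithm with these resources achieves ratio $M^{1/4-\epsilon}$, assuming near-exponential circuit hardness of the lattice problem Module-SIS. The upper bound covers the case of one application per user. Both lower bounds use many applications per user.

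## I. Introduction

In a distributed computing network, a job often needs several specialized workers at once and is useless after its deadline. In an online game, for example, each player submits work in every frame. A player may offer alternative versions of a job, such as different quality levels, of which at most one is run. The master must select jobs that need disjoint sets of workers.

Hsu, Huang, and Shieh [1] formulated this problem with a long-run completion requirement for each application. Their greedy algorithm fulfills every strictly feasible requirement after scaling by $1/\sqrt M$. They also noted that the square root is the limit for the set packing problem solved in each frame [2]. However, that limit concerns a worst-case frame. A scheduling algorithm faces the same distribution in every frame and can prepare for it.

Prior research shows that this distinction matters. If the jobs never change, pick-and-compare scheduling [4] attains the whole region with little work per frame. With random states, its direct extension needs exponential memory, and linear-memory versions guarantee a fraction of the region that depends on the state variation [5]. The hardness results in [6] concern algorithms with polynomially bounded queues, so they leave slow convergence open. For independent arrivals under general packing constraints, prophet inequalities give ratios polylogarithmic in the number of items [7]–[9]. Those ratios grow with $N$ and do not come with polynomial running time. We know of no earlier work that improves the exponent $1/2$ for all $N$ under independence.

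In this paper, we bound the best exponent for independent users from both sides. We design a tractable scheduling algorithm with ratio $O(M^{2/5})$ (Theorem 6). We show that no change to the index in [1] can achieve this (Theorem 9). Finally, if Module-SIS has near-exponential circuit hardness, no tractable algorithm has an exponent below $1/4$, even with unlimited preprocessing (Theorem 13). The two lower bounds use users with exponentially many applications.

## II. System overview

### A. Network model

We use the model of [1]. In frame $t$, application $A_i$ generates a job $J_i(t)\subseteq\{1,\dots,M\}$, which is the set of workers it needs. The empty set means no job. The *state* $(J_1(t),\dots,J_N(t))$ is i.i.d. over frames.

Two jobs *interfere* if they intersect. After seeing the state, the master selects an interference-free set $\mathbf D(t)$ of generated jobs. A selected job $J$ of $A_i$ is completed with probability $P_i(J)=\prod_{j\in J}P_{i,j}$, independently of the past. Unfinished jobs expire at the end of the frame.

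**Definition 1.** A network has **independent users** if its applications can be partitioned into sets, called users, such that (i) the job vectors of different users are mutually independent, and (ii) any two jobs generated by one user in the same frame interfere.

Independent applications are the special case of one application per user.

### B. Problem formulation

Let $e_i(t;\pi)$ indicate that $A_i$ completes a job in frame $t$ under scheduling algorithm $\pi$. Let
$$\mathscr N_i(\pi)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T E[e_i(t;\pi)].$$
Algorithm $\pi$ *fulfills* requirement $\mathbf r$ if $\mathscr N_i(\pi)\ge r_i$ for all $i$. The maximum feasibility region $\mathbf R_{\max}$ consists of the requirements that some algorithm fulfills. An algorithm receives $\mathbf r$ and the $P_{i,j}$ as multiples of $2^{-b}$.

**Definition 2.** A scheduling algorithm is **$\rho$-approximate** if it fulfills its input $\mathbf r$ whenever $\rho\mathbf r$ is interior to $\mathbf R_{\max}$. As in [1], this means that $\rho\mathbf r+(\epsilon,\dots,\epsilon)\in\mathbf R_{\max}$ for some $\epsilon>0$.

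**Definition 3.** A **rule** is a Boolean circuit that maps a state and fresh random bits to a decision. An invalid output is read as the empty decision. A scheduling algorithm has **size** $S$ if, in every frame, it applies a rule with at most $S$ gates. That rule may depend arbitrarily on the network, the requirement, and the past. An algorithm is **tractable** if its time per frame and its memory are polynomial in $N$, $M$, and $b$.

A tractable algorithm has polynomial size, because its memory contents can be wired into the rule. Our goal is to bound the best ratio of a tractable algorithm in terms of $M$ alone.

## III. Scheduling algorithm design

In this section, the network has independent users. Section III-A shows that a good rule of polynomial size exists. Section III-B finds such a rule without knowing the distribution.

### A. Stationary rules

The ratio $\sqrt M$ arises when about $\sqrt M$ large jobs fit together but an algorithm finds only a few. The next lemma shows that independence always lets us find polynomially many.

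**Lemma 4.** *Suppose that a circuit of size $S$ declares each pair (application, nonempty job) eligible or not. Let $\nu$ be the largest number of interference-free eligible jobs in a frame, and let $\mu=E[\nu]$. Then $\Pr[\nu\ge1]\ge\mu/(\mu+1)$. If $\mu\ge200$, a rule of size $(NMS)^{O(1)}$ selects at least $\mu^{1/3}/32$ eligible jobs in expectation.*

*Proof.* See Appendix A. ∎

The idea is to reveal part of an optimal decision for a *simulated* frame. Given that information, a few groups of users choose jobs from the *real* frame independently. Their choices fit together with probability $N^{-O(1)}$, so polynomially many attempts suffice. The conditioning step is correlation rounding [10], in a multiplicative form close to [11]. The comparison of the two frames uses an information bound familiar from parallel repetition [12].

**Lemma 5.** *For every $\mathbf r\in\mathbf R_{\max}$, there is a rule of size $(NMb)^{O(1)}$ whose use in every frame fulfills $\mathbf r/(1000M^{2/5})$.*

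*Proof.* Fix $\mathbf q\ge0$. Give job $J$ of $A_i$ the weight $q_i2^{\lfloor\log_2P_i(J)\rfloor}$, or zero if $P_i(J)=0$. There are at most $N(bM+1)$ positive weights. A circuit can therefore compare them with each other, or with a fixed threshold, using a table of polynomial size.

Let $OPT$ be the expected maximum weight of a decision. Rounding loses at most a factor of two, so $\mathbf q\cdot\mathbf r\le2\,OPT$. Fix a polynomial size bound, independent of $\mathbf q$, that covers all rules below. Let $V$ be the largest expected weight attained by a rule of that size.

Call a job *small* if it needs at most $M^{2/5}$ workers, and *large* otherwise. Consider packing the small jobs greedily by weight. Each selected job blocks at most $M^{2/5}$ jobs of an optimal decision. Hence small jobs contribute at most $M^{2/5}V$ to $OPT$.

For $z>0$, let the eligible jobs be the large jobs of weight above $z$, and define $\nu_z$ and $\mu_z$ as in Lemma 4. Large jobs contribute at most $\int_0^\infty\mu_z\,dz$ to $OPT$, and $\mu_z\le M^{3/5}$.

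- If $\mu_z<200$, then $\mu_z\le201\Pr[\nu_z\ge1]$. These $z$ contribute at most $201V$, by the rule that selects the heaviest job.
- If $\mu_z\ge200$, then $z\mu_z^{1/3}/32\le V$. These $z$ contribute at most
$$\int_0^\infty\min\{M^{3/5},(32V/z)^3\}\,dz=48M^{2/5}V.$$

Thus $\mathbf q\cdot\mathbf r\le500M^{2/5}V$ for every $\mathbf q\ge0$. By the separating hyperplane theorem, a convex combination of the rules' completion-rate vectors dominates $\mathbf r/(500M^{2/5})$. By Carathéodory's theorem, $N+1$ rules suffice.

Halve their coefficients and round them up to multiples of $2^{-\lceil\log_2(2N+2)\rceil}$. The results sum to at most one, so a single rule can sample this mixture. ∎

### B. Tractable approximate scheduling algorithm

Encode the rules of the size in Lemma 5 by strings of a common polynomial length $\ell$. A string that encodes no rule selects nothing.

> **Algorithm 1.** Divide time into blocks of $T=2^{\ell+b+1}N$ frames. Start with the all-zero string. In each block, perform as follows.
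> 1. Apply the current rule in every frame, and count each application's completed jobs.
> 2. If some $A_i$ completes fewer than $2r_iT$ jobs, call the block *failed* and move to the next string in cyclic order.

**Theorem 6.** *Algorithm 1 is tractable. It is $4000M^{2/5}$-approximate in every network with independent users.*

*Proof.* The algorithm stores one string and $N+1$ counters of polynomial length, so it is tractable.

Suppose that $4000M^{2/5}\mathbf r\in\mathbf R_{\max}$. By Lemma 5, some string has completion rates at least $4\mathbf r$. Every positive $r_i$ is at least $2^{-b}$. By Chebyshev's inequality and a union bound, a block using that string fails with probability at most $N2^b/T=2^{-\ell-1}$.

Among any $2^\ell$ successive failures, one occurs at that string. Hence the first $B$ blocks contain at most $2^\ell+B/2$ failures in expectation. Every other block completes at least $2r_iT$ jobs of each $A_i$. Letting $B\to\infty$ gives $\mathscr N_i\ge r_i$. ∎

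The polynomial has a large degree, and the warm-up can be exponentially long. Theorem 6 describes what the long-run criterion of [1] permits, and is not a practical proposal.

## IV. Lower bounds

All networks in this section have $P_{i,j}=1$. The next proposition lets us count jobs instead of examining requirements.

**Proposition 7.** *Suppose that each application generates a job with probability at least $2^{-M}$, and that every state contains $U$ interference-free jobs. Suppose also that every algorithm in some class selects at most $U'\ge1$ jobs per frame in expectation. Then no algorithm in the class is $\rho$-approximate for $\rho<U/(2U')$, even for $b=O(M+\log N)$.*

*Proof.* Some $\mathbf r^*\in\mathbf R_{\max}$ has $\sum_i r_i^*=U$. By time sharing with a uniformly chosen application, $\mathbf r^*/2$ remains feasible when every entry is increased by $2^{-M}/(2N)$. Obtain $\mathbf r$ by rounding $\mathbf r^*/(2\rho)$ up to multiples of $2^{-b}$, where $\rho2^{-b}<2^{-M}/(2N)$. Then $\rho\mathbf r$ is interior, but $\sum_ir_i>U'$. ∎

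Our two main constructions use a *comparator* for $\ell$-bit strings. It consists of $2\ell$ workers, named $(j,0)$ and $(j,1)$. A job *enters $a$ on the left* by needing the workers $(j,a_j)$. A job *enters $a'$ on the right* by needing the workers $(j,1-a'_j)$. These two sets are disjoint exactly when $a=a'$.

### A. Index scheduling algorithms

**Definition 8.** An **index scheduling algorithm** assigns an index to each job. The index may depend on the network, the requirement, the past, random bits, and the current jobs of the same user. The algorithm scans jobs by decreasing index, breaks ties by application number, and selects each job whose workers are still free.

The algorithm of [1] uses the index $Q_i(t)P_i(J)/\sqrt{|J|}$, where $Q_i(t)$ is a virtual queue size. Its ratio is optimal in this class up to a factor of $O(\sqrt{\log M})$, however much computation an index uses.

**Theorem 9.** *For infinitely many $M$, there is a network with independent users in which every index scheduling algorithm has ratio $\Omega(\sqrt{M/\log M})$.*

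*Proof.* Take $K$ users and let $\ell=\lceil2\log_2K\rceil$. In each frame, user $c$ draws an independent uniform $\ell$-bit string $s_{c,c'}$ for every $c'\ne c$. It has one application for every vector $(g_{c'})_{c'\ne c}$ of $\ell$-bit guesses.

All jobs of user $c$ need a worker private to $c$. Each ordered pair $(c,c')$ also has a comparator. A job of $c$ enters its guess $g_{c'}$ on the left, and every job of $c'$ enters $s_{c',c}$ on the right. Thus $M=K+2\ell K(K-1)$. The $K$ jobs whose guesses are all correct are interference-free.

Fix the past and the random bits. The highest-ranked job of user $c$ is determined by the strings of $c$, so it guesses $s_{c',c}$ with probability $2^{-\ell}$. The first selected job is the highest-ranked job of some user. Every other selected job belongs to a distinct user whose string it guessed. Therefore
$$E|\mathbf D(t)|\le1+K(K-1)2^{-\ell}\le2.$$
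By Proposition 7, the ratio is at least $K/4$. ∎

**Example 10.** For the particular index of [1], deterministic jobs already force the square root. We use the crown graph, a known bad case for greedy scheduling (see [13]). Take one worker for each ordered pair of distinct elements of $\{1,\dots,k\}$. Let $A_{2i-1}$ need all pairs $(i,j)$, and let $A_{2i}$ need all pairs $(j,i)$.

Alternating between odd and even applications gives rate $1/2$ to all. Under a common requirement, however, induction shows that $Q_{2i-1}=Q_{2i}$ in every frame. The algorithm then selects one such pair, which blocks all other jobs. No common requirement above $1/k$ is fulfilled, so the ratio is at least $k/2\ge\sqrt M/2$.

### B. Tractable scheduling algorithms

Let $n$ be a power of two and let $\mathcal S=\mathbb Z[z]/(z^n+1)$. For a polynomial or an array of polynomials, $\|\cdot\|$ denotes the largest absolute coefficient. We use the following case of the *module short integer solution* (Module-SIS) problem. Given a uniform matrix $A\in(\mathcal S/q\mathcal S)^{\kappa\times n}$, find $x\in\mathcal S^n$ and $e\in\mathcal S^\kappa$ with
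$$Ax\equiv e\pmod q,\qquad x\ne0,\qquad\|x\|,\|e\|\le n^5.\tag{1}$$

**Definition 11.** **Hypothesis $\mathsf H(\alpha)$** states the following. For each $\gamma\in(0,1)$ and $\kappa=\lceil n^\gamma\rceil$, there is a polynomially bounded modulus $q=q(n)$ such that, for infinitely many $n$, no circuit of size $2^{(\kappa n)^\alpha}$ solves (1) with probability at least $2^{-(\kappa n)^\alpha}$.

Module-SIS is a standard problem in lattice cryptography, supported by reductions from worst-case problems on module lattices [14]. For a sufficiently large polynomial $q$, the best attacks we know take time $2^{\Omega(\kappa n)}$. By *near-exponential hardness* we mean that $\mathsf H(\alpha)$ holds for every $\alpha<1$.

We will give each user a few random equations in a common unknown $x$. Almost all users can then be served together, but serving even a small fraction of them solves (1). For that purpose, any small set of users must be able to recover $x$ using small integer coefficients. Set $h=n\log_2n$ and $k=\lceil32\ln n\rceil$.

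**Lemma 12.** *Let $n$ be large and $h\le K\le n^2$. There are matrices $G_1,\dots,G_K\in\{0,1\}^{k\times n}$ with the following property. For every set $T$ of $h$ indices, the stacked matrix $G_T$ has an integer left inverse with entries in $[-2,2]$.*

*Proof.* See Appendix B. ∎

**Theorem 13.** *Assume $\mathsf H(\alpha)$ for some $\alpha\in(1/2,1)$, and let*
$$0<\lambda<\frac{2\alpha-1}{6\alpha-2}.$$
*There is an infinite sequence of networks with independent users and $M\to\infty$ with the following property. For every constant $C$, in all but finitely many of these networks, no algorithm of size $(NM)^C$ is $M^\lambda$-approximate, even for $b=O(M+\log N)$. In particular, under near-exponential hardness, no tractable algorithm is $M^{1/4-\epsilon}$-approximate for any fixed $\epsilon>0$.*

*Proof.* See Appendix C. ∎

The construction represents local views by jobs, as in [15]. It checks rows against columns, as in verifiable secret sharing [16]. Its last step adapts modulus switching (see [14]).

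**Remark 14.** A routine argument shows that Theorem 6 needs independence, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. It is NP-hard to distinguish $n$-vertex graphs with independence number at least $n^{1-\epsilon}$ from those with independence number at most $n^\epsilon$ [3].

Fix a polynomial size bound. For infinitely many $n$, there is a distribution on graphs of the first kind on which every circuit of that size finds an independent set larger than $n^\epsilon$ with probability at most $1/n$. Otherwise, the minimax theorem and $n^3$ sampled circuits would decide the gap problem.

Draw a graph from this distribution in each frame. Take one worker per vertex and one per vertex pair, and let $J_i(t)$ consist of vertex $i$ and its incident edges. Proposition 7 gives a ratio of $\Omega(M^{1/2-\epsilon})$.

## V. Concluding remarks

For independent users, the exponent $1/2$ of [1] is optimal among index scheduling algorithms, but not among tractable ones. The best tractable exponent is at most $2/5$. Under near-exponential hardness of Module-SIS, it is at least $1/4$. We have not closed this gap. We also leave open whether a polynomial lower bound holds for all tractable algorithms when every user runs a single application.

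## Appendix A: Proof of Lemma 4

Fix a maximum interference-free set of eligible jobs for each state. Its jobs belong to distinct users. Let $\nu_{-c}$ be the maximum size when user $c$ is removed. Then $\nu-\nu_{-c}\in\{0,1\}$, and the difference is zero unless $c$ appears in the fixed set. The Efron–Stein inequality [17] gives
$$\operatorname{Var}\nu\le\sum_cE[(\nu-\nu_{-c})^2]\le\mu.$$
Hence $\Pr[\nu\ge1]\ge\mu^2/E[\nu^2]\ge\mu/(\mu+1)$ when $\mu>0$. From now on, let $\mu\ge200$, and set
$$u=\lfloor(\mu/8)^{1/3}\rfloor\ge2,\qquad K=u^3\le M,\qquad d=\ln(N+1).$$

**Step 1: Grouping the users.** Assign each user to one of $K$ groups, uniformly and independently. A given group misses the fixed set with probability at most
$$\Pr[\nu<\mu/2]+(1-1/K)^{4K}\le4/\mu+e^{-4}\le1/25.$$
Fix an assignment for which the expected fraction of such groups is at most $1/25$.

Let $X_g$ be the job vector of group $g$. The $X_g$ are independent, and $X=(X_1,\dots,X_K)$ is the state. Let $Y_g\in\{0,\dots,N\}$ name the first application of group $g$ in the fixed set, with $Y_g=0$ if there is none.

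Call a vector $y=(y_1,\dots,y_K)$ *good* for $X$ if it has at least $u/2$ nonzero entries and these name interference-free eligible jobs.

**Step 2: Conditioning.** Write $W_g=(X_g,Y_g)$. Let $f(j)$ be the average of the entropy $H(Y_g\mid X_g,W_B)$ over all sets $B$ of $j$ groups and all $g\notin B$. The function $f$ is nonincreasing and takes values in $[0,d]$. Thus some $s\in\{0,u,\dots,(u-1)u\}$ satisfies
$$f(s)-f(s+u)\le d/u.$$

Order the groups by an independent uniform permutation $\sigma$. Let $B$ be the first $s$ groups and $U$ the next $u$ groups. Call $F=(\sigma,W_B)$ the *seed*. We define two distributions of a triple $(F,X,y)$. In both, $y_g=0$ for $g\notin U$.

- Under $\mathbb P$, draw $(F,X_U,y_U)$ from the law of $(F,X_U,Y_U)$. Draw the states of all groups outside $U$ afresh.
- Under $\mathbb Q$, draw $F$ and $X$ independently. For each $g\in U$, independently draw $y_g$ from the law of $Y_g$ given $(X_g,F)$. Take $y_g=0$ if that law is undefined.

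Under both distributions, $X$ has the true state distribution. By the chain rule,
$$D_{\mathrm{KL}}(\mathbb P\|\mathbb Q)=I(X_U;Y_B\mid X_B,\sigma)+\Big[\sum_{g\in U}H(Y_g\mid X_g,F)-H(Y_U\mid X_U,F)\Big].\tag{2}$$

For the first term, split the groups outside $B$ into consecutive blocks of size $u$. There are $(K-s)/u>s$ blocks, and their states are independent given $(X_B,\sigma)$. Their conditional mutual informations with $Y_B$ therefore sum to at most $sd$. These informations are equal by symmetry, so the first term is at most $d$.

For the second term, the chain rule and further conditioning give
$$H(Y_U\mid X_U,F)\ge\sum_{g\in U}H(Y_g\mid X_g,F,W_{U\setminus\{g\}})=u\,f(s+u-1).$$
The bracket in (2) is thus at most $u(f(s)-f(s+u))\le d$. Hence $D_{\mathrm{KL}}(\mathbb P\|\mathbb Q)\le2d$.

**Step 3: Changing the distribution.** Under $\mathbb P$, the negative part of $\ln(\mathbb P/\mathbb Q)$ has expectation at most $1/e\le d$. Its positive part therefore has expectation at most $3d$. By Markov's inequality, $\mathbb P/\mathbb Q\le(N+1)^{30}$ except with $\mathbb P$-probability $1/10$. By Step 1 and Markov's inequality, $y$ is good except with $\mathbb P$-probability $2/25$.

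Let $\theta=(N+1)^{-30}/10$ and $Z_0(X)=\mathbb Q[y\text{ is good}\mid X]$. Then
$$\mathbb P\big[y\text{ is good},\ \mathbb P/\mathbb Q\le(N+1)^{30},\ Z_0(X)<\theta\big]\le(N+1)^{30}\theta=1/10.$$
Consequently, $\Pr[Z_0(X)\ge\theta]\ge0.7$.

There are at most $2^{NM}$ states. By Hoeffding's inequality and a union bound, we can fix $L=O(NM/\theta^2)$ seeds such that using a uniform one of them changes $Z_0(X)$ by at most $\theta/2$ for every $X$.

A *strategy* for group $g$ maps $X_g$ to a stochastic matrix with $L$ rows. Row $\tau$ is a distribution on $0$ and the applications of the group. Given strategies for all groups, a *trial* picks a uniform $\tau$ and then draws each $y_g$ independently from row $\tau$ of its matrix. Let $Z(X)$ be the probability that the trial is good. The fixed seeds provide strategies with
$$\Phi:=E\big[\min\{1,2Z(X)/\theta\}\big]\ge0.7.$$

**Step 4: Making the strategies computable.** We replace the strategies one at a time. Let $\delta=1/(40K)$. Fix a group $g$ and the current strategies of all other groups. Call the state $\xi$ of the other groups the *context*.

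If group $g$ has state $x$ and uses matrix $p$, then
$$Z=\frac1L\sum_{\tau,i}p(\tau,i)\,\Gamma_\xi(\tau,v_i).$$
Here $v_i$ is application $i$ together with its job in $x$, and $v_0$ is the empty choice. The number $\Gamma_\xi(\tau,v)$ is the probability that $v$ and the other groups' choices in row $\tau$ form a good vector.

Let $\Psi(x,p)=E_\xi[\min\{1,2Z/\theta\}]$. Because $\xi$ is independent of $X_g$, the value $\Phi$ equals the expectation of $\Psi(X_g,p(X_g))$. We approximate $\Psi$ in two stages.

1. Changing each entry of $p$ by at most $\delta\theta/(2N+2)$ changes $\min\{1,2Z/\theta\}$ by at most $\delta$. A net of pairs $(x,p)$ at this precision has $2^{(NM)^{O(1)}}$ points. By Hoeffding's inequality, the average over some polynomially long list of contexts is within $\delta$ of $\Psi$ on the net. It is therefore within $3\delta$ everywhere.
2. For each listed context and each $\tau$, store polynomially many samples of the other groups' chosen jobs. There are at most $N2^M+1$ values of $v$. The samples can thus be fixed so that they estimate every $\Gamma_\xi(\tau,v)$ within $\delta\theta/2$.

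The resulting function $\widehat\Psi$ is within $4\delta$ of $\Psi$ everywhere. For a given $x$, it is an average of terms $\min\{1,\text{a linear function of }p\}$. The coefficients can be computed from the stored samples and the eligibility circuit. Maximizing $\widehat\Psi(x,\cdot)$ is therefore a linear program of polynomial size.

Let the new strategy of group $g$ solve this program. This lowers $\Phi$ by at most $8\delta=1/(5K)$. The new circuit contains only samples from the other strategies, so circuit sizes do not compound. After all $K$ replacements, every strategy has polynomial size and $\Phi\ge1/2$.

Finally, the rule runs $\lceil2/\theta\rceil$ trials and outputs a good one if it finds any. It succeeds with probability at least
$$E[1-e^{-2Z/\theta}]\ge(1-1/e)\Phi>0.3.$$
Sampling with polynomially many random bits keeps this probability above $1/4$. The rule selects at least $u/8\ge\mu^{1/3}/32$ eligible jobs in expectation. ∎

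## Appendix B: Proof of Lemma 12

We use a doubling argument in the style of Aggarwal and Regev [18]. Choose all entries independently and uniformly. Fix $T$ and a unit vector $e_i$, and expose the $kh$ rows of $G_T$ in turn. Let $\Sigma$ be the set of subset sums of the exposed rows. Say that $e_i$ is *reached* once it is an integer combination of those rows with coefficients in $[-2,2]$.

Suppose that $e_i$ is not yet reached. Of two binary vectors that differ only in coordinate $i$, at most one lies in $\Sigma-\Sigma$. So the next row lies outside $\Sigma-\Sigma$ with probability at least $1/2$. In that case, $|\Sigma|$ doubles.

Since $|\Sigma|\le(kh+1)^n$, there are at most $n\log_2(kh+1)\le kh/4$ doublings. The probability that $e_i$ is never reached is therefore at most
$$\Pr[\mathrm{Bin}(kh,1/2)\le kh/4]\le e^{-kh/8}\le n^{-4h}.$$
There are at most $n^{2h+1}$ pairs $(T,i)$, so some choice of matrices works for all of them. The combinations that give $e_1,\dots,e_n$ form the left inverse. ∎

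## Appendix C: Proof of Theorem 13

Choose $\gamma<1$ slightly above $(1-\alpha)/\alpha$, so that
$$(1+\gamma)\alpha>1\qquad\text{and}\qquad\frac{1-\gamma}{4-2\gamma}>\lambda.\tag{3}$$
Let $\kappa$, $q$, and the infinite sequence of values $n$ be given by $\mathsf H(\alpha)$. Take $n$ large, and let $K=\lfloor n^{2-\gamma}/\log^2n\rfloor$.

The quantitative form of Linnik's theorem [19, Ch. 18] gives at least $w/(n^{O(1)}\log w)$ primes $p\le w$ with $p\equiv1\pmod{2n}$, once $w$ exceeds a fixed power of $n$. Hence we can choose distinct such primes $p_1,\dots,p_K\le n^{O(1)}$.

Choose $\zeta_c$ with $\zeta_c^n\equiv-1\pmod{p_c}$. Evaluation at $\zeta_c$ is a surjective ring homomorphism $\varphi_c:\mathcal S\to\mathbb F_{p_c}$, which we apply entrywise to vectors. Fix the matrices of Lemma 12.

**The network.** There are $K$ users. User $c$ has one application for each pair $(\xi,y)$ with
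$$\xi\in\mathbb F_{p_c}^n\setminus\{0\},\qquad y\in\mathcal S^k,\qquad\|y\|\le n,\qquad G_c\xi=\varphi_c(y).$$
In each frame, user $c$ draws an independent uniform matrix $B_c\in\mathbb F_{p_c}^{\kappa\times n}$. Its application $(\xi,y)$ generates a job exactly when $B_c\xi=0$.

All jobs of $c$ need a worker private to $c$. Each ordered pair $(c,c')$ of distinct users has a comparator for binary encodings of $\mathbb F_{p_c}^k$. Job $(\xi,y)$ of $c$ enters $G_{c'}\xi$ on the left. Job $(\xi',y')$ of $c'$ enters $\varphi_c(y')$ on the right.

This network has independent users, and
$$N=2^{O(n\log^2n)},\qquad M=\Theta(K^2\log^2n)=n^{4-2\gamma+o(1)}.$$
Each application generates a job with probability $p_c^{-\kappa}\ge2^{-M}$.

**Every state contains $K-n$ interference-free jobs.** There are $2^{n^2}$ vectors in $\mathcal S^n$ with binary coefficients. The linear map $x\mapsto(B_c\varphi_c(x))_c$ takes at most $\prod_cp_c^\kappa=2^{O(n^2/\log n)}$ values. By the pigeonhole principle, its kernel contains some $x\ne0$ with $\|x\|\le1$.

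Let $a$ be a nonzero entry of $x$. The polynomial $z^n+1$ is irreducible, so $a\mathcal S$ has finite index in $\mathcal S$. By Hadamard's inequality, that index is at most $n^{n/2}$. If $\varphi_c(x)=0$, then $p_c$ divides the index. Since every $p_c$ exceeds $n$, this happens for at most $n$ users.

Every other user generates the job $(\varphi_c(x),G_cx)$. These jobs are interference-free, because $G_{c'}\varphi_c(x)=\varphi_c(G_{c'}x)$.

**Any $h$ interference-free jobs give a short vector.** Let the jobs be $(\xi_c,y_c)$ for $c\in T$, where $|T|=h$. Stack the vectors $y_c$ into $y_T$. The comparators and the definition of the applications give
$$\varphi_c(y_T)=G_T\xi_c\qquad\text{for all }c\in T.$$
Let $\Lambda$ be the left inverse from Lemma 12, and put $x=\Lambda y_T$. Then $\varphi_c(x)=\xi_c\ne0$ for all $c\in T$. Thus
$$x\ne0,\qquad\|x\|\le2khn,\qquad B_c\varphi_c(x)=0\ \text{ for all }c\in T.\tag{4}$$

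**Embedding Module-SIS.** Fix a set $T$ of $h$ users. We turn a uniform instance $A$ of (1) into independent uniform matrices $(B_c)_{c\in T}$, in such a way that every $x$ satisfying (4) gives a solution of (1).

Let $\Delta=\prod_{c\in T}p_c$, and choose an integer $\zeta$ with $\zeta\equiv\zeta_c\pmod{p_c}$ for all $c\in T$. Define
$$v=\sum_{j=0}^{n-1}\zeta^{\,n-1-j}z^j,\qquad\mathcal L=\mathcal S+\mathbb Z\,\frac v\Delta .$$
In $\mathcal S$, we have $(z-\zeta)v=-1-\zeta^n\equiv0\pmod\Delta$. Hence
$$a\cdot\frac v\Delta\equiv a(\zeta)\,\frac v\Delta\pmod{\mathcal S}\qquad\text{for all }a\in\mathcal S.\tag{5}$$
In particular, the lattice $\mathcal L$ is closed under multiplication by $z$. Since $v$ is monic, $\mathcal L/\mathcal S$ is cyclic of order $\Delta$, and $\mathcal L$ has determinant $1/\Delta$.

By Minkowski's theorem, $\mathcal L$ contains some $g\ne0$ with $\|g\|\le\Delta^{-1/n}\le n^{-\log_2n}$. The vectors $g,zg,\dots,z^{n-1}g$ are linearly independent and have the same norm. Given $n$ independent vectors in a lattice of rank $n$, there is a basis whose members are real combinations of them with coefficients in $[-1,1]$ [20, Ch. I]. Fix such a basis.

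Let $\lfloor\cdot\rfloor_{\mathcal L}$ round down the coordinates in this basis. This map commutes with translation by $\mathcal L$. It moves each point by at most $n^2\|g\|$, which is at most $1/q$ for large $n$.

Represent $A$ with coefficients in $\{0,\dots,q-1\}$. Draw a matrix $R$ of the same shape with independent uniform coefficients in $\{0,\dots,\Delta-1\}$. Set
$$\widetilde A=\Big\lfloor\frac{\Delta A+R}{q\Delta}\Big\rfloor_{\mathcal L}$$
entrywise. Then $\|A-q\widetilde A\|\le2$.

Before rounding, each entry is uniform on $(q\Delta)^{-1}\mathcal S/\mathcal S$. That distribution is invariant under translation by $\mathcal L$. Hence the entries of $\widetilde A$ are independent and uniform on $\mathcal L/\mathcal S$.

Write $\widetilde A\equiv B\,v/\Delta\pmod{\mathcal S}$ with $B\in(\mathbb Z/\Delta\mathbb Z)^{\kappa\times n}$, and let $B_c=B\bmod p_c$. By the Chinese remainder theorem, these matrices are independent and uniform.

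Now suppose that $x$ satisfies (4). Then $Bx(\zeta)\equiv0\pmod\Delta$, so (5) gives $\widetilde Ax\in\mathcal S^\kappa$. Therefore $e=(A-q\widetilde A)x$ is integral and congruent to $Ax$ modulo $q$. Moreover,
$$\|e\|\le2n^2\|x\|\le4khn^3\le n^5.$$
Thus $(x,e)$ solves (1).

**Small rules select few jobs.** Suppose that a rule of size $(NM)^C$ selects at least $h$ jobs with probability greater than $1/K$. Then, for some fixed set $T$ of $h$ users, it serves all of $T$ with probability at least $K^{-h-1}$.

Given $A$, construct $(B_c)_{c\in T}$ as above and draw the other matrices uniformly. Run the rule on the resulting state, and compute $(x,e)$ from the jobs selected for $T$. Wire $T$, $\Lambda$, and the basis into the circuit, and fix the best values of all auxiliary random choices.

This circuit has size $2^{O(n\log^2n)}$ and solves (1) with probability $2^{-O(n\log^2n)}$. By (3), $n\log^2n=o((\kappa n)^\alpha)$. This contradicts $\mathsf H(\alpha)$ for all large $n$ in our sequence.

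Hence every rule of that size selects at most $h+1$ jobs in expectation. Since the state is independent of the past, the same bound holds in every frame for every algorithm of size $(NM)^C$. By Proposition 7 and (3), its ratio is at least
$$\frac{K-n}{2(h+1)}=n^{1-\gamma-o(1)}>M^\lambda$$
for large $n$. ∎
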